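# Tight Iteration and Recovery Bounds for the Weighted Thresholding Homotopy Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted thresholding homotopy method of Zhu, Huang, Jiang and Chen raises the sparsity level in $N$ stages and never decreases its Lagrange multiplier. We determine the worst-case limits of these two features for the noiseless recovery of $s$-sparse signals by least squares. The method starts at zero and uses a step size $1/L$ with $L\ge\|A\|^2$.

First, for every $\delta>0$ and all large $s$, we construct a matrix with restricted isometry constant $\delta_{3s}\le\delta$, and signals of arbitrarily large dynamic range $R$, on which every choice of parameters needs $\Omega(LR)$ iterations. If $\delta<\sqrt3-1$, a constant multiplier attains this order in $R$, while a decreasing multiplier makes the dependence on $R$ logarithmic.

Second, for fixed $N$ and $s\to\infty$, the exact recovery threshold for $\delta_{3s}$ is $2N/(1+\sqrt{6N^2-4N+1})$. Below it, a small enough multiplier and long enough stages recover the signal. Above it, one instance defeats all sequences of multipliers.

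**Keywords:** sparsity constraint, weighted thresholding, homotopy technique, restricted isometry property, lower bound.

## 1 Introduction

This paper concerns the sparsity constrained least-squares problem

$$\begin{aligned}\min\ & f(x)=\tfrac12\|Ax-b\|^2\\ s.t.\ & \|x\|_0\le s,\end{aligned}\tag{1}$$

where $x\in\mathbb R^n$, $b=Ax^*+e$, the signal $x^*\neq0$ is $s$-sparse, and $e$ is noise. Recovery guarantees for (1) are usually expressed through the restricted isometry constants $\delta_k$ of $A$. Two classes of methods have been studied closely.

The first class uses hard thresholding. Garg and Khandekar [7] proved geometric convergence of iterative hard thresholding (IHT) with step size $1/(1+\delta_{2s})$ when $\delta_{2s}<1/3$. For the unit step size, Zhao and Luo [13] obtained the condition $\delta_{3s}<(\sqrt5-1)/2\approx0.618$.

The second class uses the $l_1$-norm. Cai and Zhang [4] showed that $\delta_{ts}<\sqrt{(t-1)/t}$ is the sharp condition for $l_1$ minimization when $t\ge4/3$. Zhang [12] extended this to global minimizers of the sparsity-restricted Lasso. Xiao and Zhang [10] obtained geometric convergence by decreasing the regularization parameter. Chen and Li [5] treated fixed weights. For zero weights on $s$ wrong indices, their condition reads $\delta_{3s}<1/\sqrt3$.

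Zhu, Huang, Jiang and Chen [14] proposed a method between these classes. It keeps the largest components of a gradient step and soft thresholds the others, at a level set by a Lagrange multiplier $\lambda$. They state a geometric error bound under $\delta_{3s}<1/2$. They also introduce a homotopy which raises the sparsity level in $N$ stages with a nondecreasing multiplier.

The underlying penalty is known as the trimmed Lasso [3, 8]. Amir et al. [1] proved recovery for points with a small enough objective value, and showed that a large multiplier creates many poor local minima. Yun et al. [11] studied its local optima under statistical assumptions.

However, these works do not say how far the constant $1/2$ can be raised, what the $N$ stages gain, or what a nondecreasing multiplier costs. We answer these questions for $e=0$ and $x^0=0$, with steps $1/L$ where $L\ge\|A\|^2$. This range contains the steps prescribed in Algorithms 1 and 2 of [14].

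- **Iterations.** Let $R$ be the ratio of the largest to the smallest nonzero magnitude in $x^*$. For every $\delta>0$ and all large $s$ and $R$, there is an instance with $\delta_{3s}\le\delta$ on which all nondecreasing levels and multipliers need $\Omega(LR)$ iterations (Theorem 3). If $\delta<\sqrt3-1$, this order in $R$ is attained (Theorem 1), and a decreasing multiplier converges geometrically (Theorem 2). The error bound of [14] does not hold as stated, and Theorem 2 replaces it.

- **Recovery.** For fixed $N$ and $s\to\infty$, the exact threshold for $\delta_{3s}$ is $2N/(1+\sqrt{6N^2-4N+1})$, when the multiplier and the stage lengths may be tuned to the signal (Theorem 4 and Corollary 2). The threshold is $\sqrt3-1\approx0.732$ without homotopy. It increases with $N$ and stays below the $l_1$ threshold $\sqrt{2/3}$.

Both lower bounds follow the whole trajectory from zero, and each uses one instance for all admissible parameters. This is needed because a homotopy might avoid any given spurious stationary point.

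Section 2 fixes the notation and proves an auxiliary inequality. Section 3 bounds the number of iterations. Section 4 determines the recovery threshold, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\circ$ for the componentwise product. Let $L_f=\|A\|^2$. The vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $\bar S$. Let $I^*$ be the support of $x^*$, let $x_{\min}=\min_{i\in I^*}|x_i^*|$, and let $R=\|x^*\|_\infty/x_{\min}$ be the dynamic range.

The constant $\delta_k$ is the least $\delta\ge0$ such that $(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$ for all $k$-sparse $v$. For $0<\delta<1$ we put

$$\Phi_\delta(s,p)=\frac{s}{1-\delta^2}+\frac{2\delta p}{1+\delta}.$$

### 2.2 Runs of the method

As in the experiments of [14], there are no box constraints. A weighted thresholding step with level $s_j$, multiplier $\lambda_j$ and parameter $L_j$ is then

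$$y^j=x^j-\frac1{L_j}\nabla f(x^j),\qquad x_i^{j+1}=\begin{cases}y_i^j,& i\in T_j;\\ \operatorname{sign}(y^j_i)\max\{|y^j_i|-\lambda_j/L_j,0\},&i\notin T_j.\end{cases}\tag{2}$$

Here $T_j$ indexes the $s_j$ largest values of $|y_i^j|$, with ties broken arbitrarily. We call the indices in $T_j$ *selected*.

**Definition 1.** *A run is a sequence generated by (2) with $s_j\le s$, $\lambda_j>0$ and $L_j\ge L_f$. It is monotone if $s_j$ and $\lambda_j$ are nondecreasing and $L_j=L$ is constant.*

Algorithm 2 of [14], which we call the $N$-stage method, uses the level $\min\{i\lceil s/N\rceil,s\}$ and the multiplier $\rho^i\lambda_0$ in stage $i=1,\dots,N$, where $\rho\ge1$. Algorithm 1 of [14] is the case $N=1$. Both generate monotone runs.

Algorithm 3 of [14] adds a line search that starts from the largest squared column norm of $A$. If that number equals $L_f$, the line search never changes it, and the run is again monotone.

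We record two facts for the lower bounds. First, if $y^j\ge0$, then

$$0\le x^{j+1}\le y^j,\qquad\text{and}\qquad y_i^j>y_{i'}^j\ \Longrightarrow\ x_i^{j+1}\ge x_{i'}^{j+1}.\tag{3}$$

Second, suppose $e=0$ and $A^TA$ is block diagonal with a block $a(I-gg^T/\Lambda)$. On that block,

$$y^j=(1-\eta)x^j+\eta(x^*-\theta g),\qquad \eta=\frac a{L_j},\quad\theta=\frac{\langle g,x^*-x^j\rangle}{\Lambda}.\tag{4}$$

If $\Lambda=\|g\|^2$, then also $\langle g,y^j\rangle=\langle g,x^j\rangle$.

### 2.3 An auxiliary inequality

The iterates need not be sparse, so we need an estimate for arbitrary vectors. As in [4], we write a vector as an average of sparse ones. We choose the average by the dependent rounding of Srinivasan [9].

**Lemma 1.** *Let $\pi\in[0,1]^n$ and $Z\subseteq\{1,\dots,n\}$. There are random vectors $\pi'\in[0,1]^n$ and $\pi''\in\{0,1\}^n$, both with mean $\pi$, such that:*

*(i) $\pi'=\pi$ outside $Z$, $\|\pi'_Z\|_0\le\lceil\|\pi_Z\|_1\rceil$, and $\|\pi''\|_0\le\lceil\|\pi\|_1\rceil$;*

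*(ii) $\mathbb E\,G(\pi'')\ge\mathbb E\,G(\pi')$ for every quadratic form $G$ that is nonnegative on $2$-sparse vectors.*

*Proof.* Given two fractional components $\pi_i$ and $\pi_{i'}$, add $\xi$ to the first and subtract it from the second. Here $\xi$ has mean zero and takes the values $\min\{1-\pi_i,\pi_{i'}\}$ and $-\min\{\pi_i,1-\pi_{i'}\}$. This move preserves the sum and makes at least one of the two components integral.

Repeat the move inside $Z$ until at most one fractional component remains there, and call the result $\pi'$. Continue over all indices. Round a last fractional component, if there is one, without changing its mean. This gives $\pi''$, and (i) holds.

Each move adds a $2$-sparse increment $v$ with conditional mean zero. It therefore increases the expectation of $G$ by $\mathbb E\,G(v)\ge0$. □

Suppose now that

$$1\le p\le s,\qquad 0<\delta<1,\qquad\delta_k\le\delta,\qquad\Phi_\delta(s,p)<k.\tag{5}$$

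Define

$$q=\frac{2\delta}{1+\delta},\quad K=k-s-qp,\quad\gamma=\sqrt{\frac{\delta^2s}{(1-\delta^2)K}},\quad\alpha=\frac{1-\gamma}2,\quad\kappa=\frac{2\sqrt{1+\delta}}{1-\delta}.$$

By (5), we have $k\ge2$, $K>0$ and $\gamma<1$. For $h\in\mathbb R^n$, let $H(h)$ be the Euclidean norm of its $s$ largest components in magnitude. Let $\sqrt s\,\Sigma(h)$ be the $l_1$-norm of what remains after its $s+p$ largest components are removed.

**Lemma 2.** *Under (5), every $h\in\mathbb R^n$ satisfies*

$$H(h)\le\gamma\Sigma(h)+\kappa\|Ah\|,\qquad\|h\|\le2\big(\Sigma(h)+\kappa\|Ah\|\big).\tag{6}$$

*Proof.* Let $m=\sqrt s\,\Sigma(h)$. Let $T$ index the components of rank $s+1,\dots,s+p$ in magnitude. Let $Z$ index the components of rank greater than $s+p$ that satisfy $|h_i|\le m/K$. Let $S$ consist of all other indices. Define

$$(\pi_i,c_i)=\begin{cases}(1,\ h_i),&i\in S;\\ (q,\ h_i),&i\in T;\\ \big(K|h_i|/m,\ \tfrac{qm}{2K}\operatorname{sign}(h_i)\big),&i\in Z,\end{cases}$$

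with $\pi_Z=0$ if $m=0$. The indices of rank greater than $s+p$ contribute at most $K$ to $\|\pi\|_1$. Hence $\|\pi\|_1\le s+qp+K=k$.

Apply Lemma 1 and put $z=(c\circ\pi')_Z$, so that $\mathbb Ez=\frac q2h_Z$. Set

$$U=c\circ\pi'',\qquad U'=c\circ\pi'=h_S+qh_T+z,\qquad V=(1-q)h_S-z.$$

By Lemma 1(i), $U$ and $V$ are $k$-sparse. The vectors $U'$ and $V$ have the same covariance, and

$$\mathbb EU'-\mathbb EV=qh,\qquad \mathbb EU'+\mathbb EV=w:=(2-q)h_S+qh_T.$$

The form $G(v)=(1+\delta)\|v\|^2-\|Av\|^2$ satisfies $0\le G(v)\le2\delta\|v\|^2$ on $k$-sparse vectors. Lemma 1(ii), applied to $v\mapsto G(c\circ v)$, gives

$$2\delta\,\mathbb E\|U\|^2\ge\mathbb EG(U')-\mathbb EG(V)=G(\mathbb EU')-G(\mathbb EV)=2\delta\langle h,w\rangle-q\langle Ah,Aw\rangle.\tag{7}$$

Write $X=\|h_S\|$, so that $X\ge H(h)\ge\|h_T\|$. Since $h_S$ and $h_T$ are $k$-sparse, $\|Aw\|\le2\sqrt{1+\delta}\,X$. Moreover,

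$$\mathbb E\|U\|^2=\sum_i\pi_ic_i^2\le X^2+q\|h_T\|^2+\frac{q^2m^2}{4K},\qquad\langle h,w\rangle=(2-q)X^2+q\|h_T\|^2.$$

Substituting these into (7) yields

$$(1-q)X^2\le\frac{q^2m^2}{4K}+\frac{2\|Ah\|X}{\sqrt{1+\delta}}.$$

This is $X^2\le\gamma^2\Sigma(h)^2+\kappa\|Ah\|X$, which implies the first inequality in (6). The second follows from

$$\|h\|^2\le2H(h)^2+H(h)\Sigma(h)\le3\big(\Sigma(h)+\kappa\|Ah\|\big)^2.\qquad□$$

## 3 Iteration complexity of weighted thresholding

### 3.1 Upper bounds

Write $d_j=\|x^j-x^*\|$. We first estimate one step, starting from the proximal gradient inequality of [2].

**Lemma 3.** *Assume (5). Consider a step of a run with $|I^*\cup T_j|\le s+p$. Put $L=L_j$, $\mu=\lambda_j\sqrt s$ and $h=x^{j+1}-x^*$. Then*

$$\frac L2d_{j+1}^2+\frac12\|Ah\|^2-\langle Ah,e\rangle+\mu\Sigma(h)\le\frac L2d_j^2+\lambda_j\|h_{I^*\setminus T_j}\|_1.\tag{8}$$

*Moreover, if $d_j\le E$ and $(2\kappa\mu+\|e\|)^2\le\alpha\mu E$, then $d_{j+1}\le E-\alpha\mu/(4L)$.*

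*Proof.* The point $x^{j+1}$ minimizes the $L$-strongly convex function

$$\psi(v)=f(x^j)+\langle\nabla f(x^j),v-x^j\rangle+\frac L2\|v-x^j\|^2+\lambda_j\|v_{\bar T_j}\|_1.$$

Thus $\psi(x^{j+1})+\frac L2d_{j+1}^2\le\psi(x^*)$. Since $f$ is convex and $L\ge L_f$, we obtain

$$f(x^{j+1})+\lambda_j\|x^{j+1}_{\bar T_j}\|_1+\frac L2d_{j+1}^2\le f(x^*)+\lambda_j\|x^*_{\bar T_j}\|_1+\frac L2d_j^2.$$

Here $f(x^{j+1})-f(x^*)=\frac12\|Ah\|^2-\langle Ah,e\rangle$. The $l_1$-norm of $h$ outside $I^*\cup T_j$ is at least $\sqrt s\,\Sigma(h)$. The triangle inequality on $I^*\setminus T_j$ now gives (8).

Next, $\|h_{I^*\setminus T_j}\|_1\le\sqrt s\,H(h)$, and (6) gives $\Sigma(h)-H(h)\ge\alpha\|h\|-2\kappa\|Ah\|$. Insert these bounds in (8) and minimize over $\|Ah\|$. The result is

$$Ld_{j+1}^2+2\alpha\mu d_{j+1}\le Ld_j^2+(2\kappa\mu+\|e\|)^2\le LE^2+\alpha\mu E.$$

Since $L\ge1-\delta$, we have $\kappa^2L\ge4$, and so $E\ge4\kappa^2\mu/\alpha\ge\alpha\mu/L$. Hence $E'=E-\alpha\mu/(4L)$ is positive and satisfies $LE'^2+2\alpha\mu E'\ge LE^2+\alpha\mu E$. Therefore $d_{j+1}\le E'$. □

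For a constant multiplier, only the level of the first stage enters the condition on $A$.

**Theorem 1.** *Assume (5) and $e=0$. Consider a run with constant $L$ and a constant multiplier*

$$0<\lambda\le\frac{\alpha}{30\kappa^2}\sqrt{\frac ps}\;x_{\min}.\tag{9}$$

*Suppose its first $J$ steps have level $p$, where $J\ge4Ld_0/(\alpha\lambda\sqrt s)$. Let $\omega=\alpha/(10\kappa^2)$. Then, for all $j\ge J$:*

*(i) $d_j\le D:=4\kappa^2\lambda\sqrt s/\alpha$;*

*(ii) if $s_j=s$, then $d_{j+1}^2\le\dfrac{2L+\omega}{2L+3\omega}\,d_j^2$.*

*Proof.* (i) Put $\mu=\lambda\sqrt s$. By Lemma 3 and induction, $d_j\le\max\{d_0-j\alpha\mu/(4L),D\}$ for $j\le J$. Hence $d_J\le D$.

Suppose $j\ge J$ and $d_j\le D$. Since $L\ge L_f$, we have $\|y^j-x^*\|\le d_j$. Let $\nu=\min\{|I^*\setminus T_j|,|T_j\setminus I^*|\}$. For $i\in I^*\setminus T_j$ and $i'\in T_j\setminus I^*$,

$$x_{\min}\le|x_i^*-y_i^j|+|y_{i'}^j|.$$

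Squaring and summing over $\nu$ disjoint pairs gives

$$\nu\,x_{\min}^2\le2d_j^2.\tag{10}$$

By (9), $2D^2\le p\,x_{\min}^2$. Thus $|I^*\cup T_j|\le s+\nu\le s+p$, and Lemma 3 with $E=D$ gives $d_{j+1}\le D$.

(ii) In this case $\nu=|I^*\setminus T_j|$. Let $h=x^{j+1}-x^*$. By (9) and (10),

$$\lambda\|h_{I^*\setminus T_j}\|_1\le\frac{\sqrt2\,\lambda}{x_{\min}}d_jd_{j+1}\le\frac\omega4(d_j^2+d_{j+1}^2).$$

By (i), $\mu\ge\mu':=\alpha d_{j+1}/(4\kappa^2)$. Using (6) and $\alpha\le1/2$, we get

$$\frac12\|Ah\|^2+\mu\Sigma(h)\ge\frac12\|Ah\|^2+\mu'\Big(\frac{d_{j+1}}2-\kappa\|Ah\|\Big)\ge\frac{\mu'd_{j+1}-\kappa^2\mu'^2}2\ge\omega d_{j+1}^2.$$

Substituting both estimates into (8) proves (ii). □

If the multiplier may decrease, no knowledge of $x_{\min}$ is needed.

**Theorem 2.** *Assume (5) with $p=s$, which for $k=3s$ means $\delta_{3s}\le\delta<\sqrt3-1$. Let $L\ge L_f$, and let $E>0$ satisfy $E\ge d_0$. Put*

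$$E_j=\max\Big\{\Big(1-\frac{\alpha^2}{64\kappa^2L}\Big)^jE,\ \frac{8\kappa}\alpha\|e\|\Big\},\qquad\lambda_j=\frac{\alpha E_j}{16\kappa^2\sqrt s}.$$

*Then every run with these multipliers and $L_j=L$ satisfies $d_j\le E_j$ for all $j$.*

*Proof.* For $\mu=\lambda_j\sqrt s$ we have $\|e\|\le2\kappa\mu$, so $(2\kappa\mu+\|e\|)^2\le16\kappa^2\mu^2=\alpha\mu E_j$. If $d_j\le E_j$, then Lemma 3 gives $d_{j+1}\le E_j-\alpha\mu/(4L)\le E_{j+1}$. □

**Remark.** For $e=0$ and $L=1$, Theorem 2 of [14] asserts $d_j\le(2\delta_{3s})^jd_0$ for a constant multiplier. This fails for small $\lambda$, although $x^*$ minimizes the Lagrangian for every $\lambda>0$.

Take $n=30s$, let $g$ be the all-ones vector, and let $A^TA=0.9(I-gg^T/n)$. Then $L_f<1$ and $\delta_{3s}=0.19$. Let $x^*$ have $s$ components equal to $1$, and let $x^0=0$. By (4), a step changes $\langle g,x^j\rangle$ by at most $n\lambda$. Hence $\|x^j-x^*\|_\infty\ge1/30-j\lambda$, which exceeds $0.38^j\sqrt s$ for large $j$ and $\lambda=1/(60j)$. The argument in [14] applies the restricted isometry property to iterates that need not be sparse.

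### 3.2 A lower bound for nondecreasing multipliers

The remark leaves open whether a well chosen or increasing multiplier is fast. The next theorem rules this out.

Its instance has a block with large components and a block with small ones. The first block fills the selected set with wrong indices, which a small multiplier removes only slowly. Raising the multiplier early erases all progress on the second block, which then falls into a trap.

**Theorem 3.** *Let $0<\delta<1$, $L_0\ge1+\delta$ and $L_0\delta>1-\delta^2$. There is a constant $C=C(\delta,L_0)$ such that, for every sufficiently large $s$, some matrix $A$ has the following properties.*

*(i) $\delta_{3s}\le\delta$, $L_f=L_0$, and the largest squared column norm is $1+\delta$.*

*(ii) For every $R\ge C$ there is an $s$-sparse $x^*$ of dynamic range $R$ such that, for $b=Ax^*$, every monotone run from $x^0=0$ satisfies*

$$\|x^j-x^*\|_\infty>x_{\min}\qquad\text{for all } j\le LR/C.$$

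*Proof.* Choose $0<\beta<\delta$ with $\beta\le3/5$ and $L_0\beta>1-\beta^2$. One can take $\beta$ close to $\delta$ if $\delta\le3/5$, and $\beta=3/5$ otherwise. Put $\eta_0=(1+\beta)/L_0<1$. Since $\eta_0(1-\beta)<\beta$ and $\beta(1+\beta)<1$, there are $c$ and $\bar\theta$ with

$$\max\{\beta,1-\beta\}<c<\bar\theta<\min\Big\{\frac\beta{\eta_0},\frac1{1+\beta}\Big\}.\tag{11}$$

Let

$$B=\Big\lceil\frac9\beta\Big\rceil,\quad m=\Big\lfloor\frac s2\Big\rfloor,\quad r=s-m-1,\quad\Lambda=\frac{1+\beta}\beta,\quad W=\Lambda\bar\theta-1,\quad\epsilon=\frac W{rc}.$$

Note that $W>\beta$. Take $s$ so large that $c-\epsilon>1-\beta$ and $\beta(1+r\epsilon^2)\le\delta$. Set $C=16B$ and $M=cR$. Since $c>1/2$, we have $M\ge8B$.

We take $A^TA$ block diagonal, with the following blocks.

- The first block has indices $P\cup Q$, where $|P|=m$ and $|Q|=(B-1)m\ge s$. It equals $(1+\beta)(I-gg^T/(Bm))$, with $g=1$ on $P$ and $g=-1$ on $Q$. The signal is $M$ on $P$ and $0$ on $Q$.
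- The second block has indices $Y=\{1,2\}\cup F$, where $|F|=r$. It equals $(1+\beta)(I-\tilde g\tilde g^T/\Lambda)$, with $\tilde g=(1,-1,\epsilon,\dots,\epsilon)^T$. The signal is $(1,0,c,\dots,c)^T$.
- Two further blocks serve only to ensure (i). One is the scalar $1+\delta$. The other is $I+(L_0-1)\mathbf 1\mathbf 1^T/n_0$, of order $n_0\ge3s(L_0-1)/\delta$. The signal, and hence every iterate, vanishes on them.

On $3s$-sparse unit vectors, the quadratic form of the first block lies between $(1+\beta)(1-9/B)\ge1-\beta$ and $1+\beta$. The eigenvalues of the second block are $1+\beta$ and $1-\beta(1+r\epsilon^2)\ge1-\delta$. All blocks are positive semidefinite, so $A$ exists and (i) holds. The signal is $s$-sparse, with $x_{\min}=c<1$ and dynamic range $R$.

Fix a monotone run and let $\eta=(1+\beta)/L\le\eta_0$. Define

$$\vartheta_j=\frac{\sum_{P}(M-x_i^j)+\sum_Qx_i^j}{Bm},\qquad\theta_j=\frac{1-x_1^j+x_2^j+\epsilon\sum_F(c-x_i^j)}\Lambda.$$

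By (4), $y^j=(1-\eta)x^j+\eta z^j$, where

$$z^j=M-\vartheta_j\text{ on }P,\quad z^j=\vartheta_j\text{ on }Q,\quad z_1^j=1-\theta_j,\quad z_2^j=\theta_j,\quad z^j=c-\epsilon\theta_j\text{ on }F.$$

Since $\langle g,y^j\rangle=\langle g,x^j\rangle$, we also have

$$Bm(\vartheta_{j+1}-\vartheta_j)=\sum_P(y^j_i-x_i^{j+1})-\sum_Q(y_i^j-x_i^{j+1}).\tag{12}$$

*Step 1: bounds that hold throughout.* We show by induction that

$$x^j\ge0,\quad x^j\le M\text{ on }P,\quad x_1^j,x_2^j\le1,\quad x^j\le c\text{ on }F,\quad\min_Px^j\ge\max_{\bar P}x^j,\quad\vartheta_j\le\frac MB.\tag{13}$$

These bounds hold for $j=0$. If they hold for $j$, then $\vartheta_j\ge0$ and $0\le\theta_j\le\bar\theta+1/\Lambda\le1$. Hence $z^j\ge0$, and $z^j\le1$ on $Y$. Also $M-\vartheta_j>\max\{\vartheta_j,1\}$. So $y^j$ obeys the first four bounds in (13), and

$$\min_Py^j>\max_{\bar P}y^j.\tag{14}$$

By (3), only the bound on $\vartheta_{j+1}$ remains to be shown.

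If $s_j\ge m$, then $P\subseteq T_j$, and (12) gives $\vartheta_{j+1}\le\vartheta_j$. If $s_j<m$, then no index of $Q$ has been selected so far, by (14) and the monotonicity of the levels. So $x^{j+1}$ is constant on $Q$. If this constant is zero, then $\vartheta_{j+1}\le M/B$ by definition. Otherwise every component in $Q$ has lost exactly $\lambda_j/L$, and (12) again gives $\vartheta_{j+1}\le\vartheta_j$.

*Step 2: either the run is slow or the second block is erased.* Let $\sigma_j=\sum_{i<j}\lambda_i/L$. By (12),

$$\|x^j-x^*\|_\infty\ge\vartheta_j\ge M/B-\sigma_j.$$

Put $J=LM/(8B)\ge LR/C$. If $\lambda_j<4$ for all $j<J$, then $\vartheta_j\ge M/(2B)\ge4$ for all $j\le J$, and (ii) follows.

Otherwise, let $j_0<J$ be the first index with $\lambda_{j_0}\ge4$. Then $\lambda_j/L\ge2\eta$ for all $j\ge j_0$. Let $j_1$ be the first index with $\sigma_{j_1}\ge\sigma_{j_0}+2$. For $j<j_1$ we have $\sigma_j<M/(2B)+2$. So $\vartheta_j>2$, and the error exceeds $x_{\min}$.

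For these $j$ we also have $\min_Qz^j>\max_Yz^j$. Induction with (3) gives $\min_Qy^j>\max_Yy^j$. As $|Q|\ge s$, no index of $Y$ is selected. Hence, for $j_0\le j<j_1$,

$$\|x_Y^{j+1}\|_\infty\le\max\Big\{\|x_Y^j\|_\infty+\eta-\frac{\lambda_j}L,\,0\Big\}\le\max\Big\{\|x_Y^j\|_\infty-\frac{\lambda_j}{2L},\,0\Big\}.$$

Since $\|x_Y^{j_0}\|_\infty\le1$, it follows that $x_Y^{j_1}=0$.

*Step 3: the trap.* We prove that $x_1^j=0$ for all $j\ge j_1$. This completes the proof, because $x_1^*=1>x_{\min}$.

While $x_Y^j=0$, we have $\theta_j=\bar\theta$. By (11), the unique largest component of $y_Y^j$ is then $y_2^j=\eta\bar\theta\le\lambda_j/L$. So $x_Y^j$ stays zero up to the first step $j_2\ge j_1$ that selects an index of $Y$, and that step selects the index $2$. If there is no such step, we are done.

For $j\ge j_2$, put $\tau_j=1-(1-\eta)^{j-j_2}$. We claim that

(a) $x_1^j=0$, $x_2^j\ge\tau_j\beta$, and $x^j\le\tau_jc$ on $F$;

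(b) $2\in T_j$, $y_2^j\ge\eta\bar\theta$, and $y_i^j\le\eta\bar\theta$ for all $i\notin T_j$.

Both hold for $j=j_2$. Suppose they hold for $j$. By (a),

$$\Lambda\theta_j\ge1+\tau_j\beta+(1-\tau_j)W\ge1+\beta,$$

so $\theta_j\ge\beta$. Hence $y_1^j\le\eta(1-\beta)<\eta(c-\epsilon)$. The $s$ components of $y^j$ indexed by $P\cup F\cup\{2\}$ are all at least $\eta(c-\epsilon)$, so $1\notin T_j$.

By (b), $x^{j+1}$ vanishes outside $T_j$, and $x_2^{j+1}=y_2^j\ge(1-\eta)\tau_j\beta+\eta\beta=\tau_{j+1}\beta$. On $F$ we have $x^{j+1}\le y^j\le\tau_{j+1}c$. Thus (a) holds for $j+1$. Consequently $\theta_{j+1}\ge\beta>\eta\bar\theta$, and

$$y_2^{j+1}=(1-\eta)y_2^j+\eta\theta_{j+1}>\eta\bar\theta.$$

Since $2\in T_j$, (14) gives $P\subseteq T_j$, and so $\vartheta_{j+1}\le\vartheta_j$ by (12). Now let $i\notin T_j$, so that $x_i^{j+1}=0$.

- If $i\in Q$, then $y_i^{j+1}=\eta\vartheta_{j+1}\le\eta\vartheta_j\le y_i^j\le\eta\bar\theta$.
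- If $i\in F\cup\{1\}$, then $y_i^{j+1}\le\eta c<\eta\bar\theta$.
- If $i$ belongs to one of the last two blocks, then $y_i^{j+1}=0$.

So at most $s_j\le s_{j+1}$ components of $y^{j+1}$ exceed $\eta\bar\theta$, and all of them are selected. This proves (b) for $j+1$. □

**Remark.** The choice $L_0=\max\{1+\delta,1/\delta\}$ is always allowed. So Theorem 3 applies to Algorithms 1 and 2 of [14] for arbitrarily small $\delta$. For $\delta>1/2$ one may take $L_0=1+\delta$, and then it also applies to the line search version, Algorithm 3. Some condition linking $L_0$ and $\delta$ is necessary, because very large multipliers give IHT, for which [7] proves a geometric rate.

Combining the three theorems gives the iteration complexity.

**Corollary 1.** *Fix $N$ and $0<\delta<\sqrt3-1$, and let $e=0$, $x^0=0$ and $0<\varepsilon\le1/2$. Count the steps needed to reach $\|x^j-x^*\|\le\varepsilon x_{\min}$ when $\delta_{3s}\le\delta$ and $L\ge L_f$. With constants depending only on $\delta$ and $N$:*

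*(i) the $N$-stage method, with a suitable multiplier and suitable stage lengths, needs $O(LR+L\log(s/\varepsilon))$ steps;*

*(ii) for all large $s$ and $R$, there is an instance on which every monotone run needs $\Omega(LR)$ steps;*

*(iii) a run with decreasing multipliers needs $O(L\log(sR/\varepsilon))$ steps.*

*Proof.* Note that $d_0\le\sqrt s\,Rx_{\min}$. For (i), apply Theorem 1 with $k=3s$, $p=\lceil s/N\rceil$ and equality in (9). Part (ii) is Theorem 3. For (iii), apply Theorem 2 with $E=\|b\|/\sqrt{1-\delta}$. □

## 4 Recovery threshold of the homotopy method

### 4.1 An instance on which all multipliers fail

We now show that the condition $\Phi_\delta(s,p)<k$ of Theorem 1 is essentially necessary, even for runs that are not monotone. The matrix is a scaled projection onto a hyperplane, as in the $l_1$ counterexamples of [4, 6]. We add a few large components to the signal, which steer the iterates from zero onto a wrong support.

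**Theorem 4.** *Let $1/2<\delta<1$. Let the integers $\ell,p,s,k$ satisfy $1\le\ell\le p\le s\le k$, $2\ell<s$, and*

$$k\le\Phi_\delta(s-\ell,p-1).\tag{15}$$

*Then there are a matrix $A$ and an $s$-sparse $x^*$ with the following properties.*

*(i) $\delta_k\le\delta$, the largest squared column norm equals $L_f$, and $R\le2s/\ell$.*

*(ii) For $b=Ax^*$, every run from $x^0=0$ whose levels are all at least $p$ satisfies*

$$\|x^j-x^*\|>\delta\sqrt{s-\ell}\qquad\text{for all }j.$$

*Proof.* Put

$$m=s-\ell,\qquad\beta=\frac{1-\delta}\delta<1,\qquad c=1-\delta=\beta\delta,\qquad r=\Big\lceil\frac m\beta\Big\rceil-1.$$

Then $r\ge m$ and $m-\beta\le r\beta<m$. Take disjoint index sets $P,S,Q$ of sizes $\ell$, $m$ and $p-\ell+r$. With $M=(p+r)\beta/\ell$, define

$$(g_i,x_i^*)=\begin{cases}(\beta,\ M),&i\in P;\\(1,\ 1),&i\in S;\\(-\beta,\ 0),&i\in Q.\end{cases}$$

Append one more index with $g_i=x_i^*=0$. All iterates vanish there. Let

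$$A=\sqrt{1+\delta}\,\Big(I-\frac{gg^T}{\|g\|^2}\Big),\qquad\text{where }\|g\|^2=m+(p+r)\beta^2.$$

(i) The appended column has squared norm $1+\delta=L_f$. Since $p+r\ge s>2\ell$, we have $M>2\beta$. Also $1<m/\ell\le M\le2s/\ell$, which bounds $R$.

The squares of any $k$ components of $g$ sum to at most $m+(k-m)\beta^2$. Moreover, $\|g\|^2\ge m(1+\beta)+(p-1)\beta^2$. By the Cauchy–Schwarz inequality, $\delta_k\le\delta$ holds if

$$m+(k-m)\beta^2\le\frac{2\delta}{1+\delta}\big(m(1+\beta)+(p-1)\beta^2\big).$$

Substituting $\beta=(1-\delta)/\delta$ and dividing by $\beta^2$ turns this into (15).

(ii) Call $x$ *trapped with parameter* $\tau\in[0,1]$ if

(a) $\tau(M-\beta)\le x_i\le\tau(M-c)$ on $P$;

(b) $x$ equals a constant $a$ on $S$, with $0\le a<c$;

(c) $a\le x_i\le\tau\beta$ on $Q$, and $x_i\ge\tau c$ for at least $p-\ell$ indices of $Q$.

The origin is trapped with parameter $0$. We show that a step maps a trapped point $x$ to a trapped point.

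The number $\theta$ in (4) is given by

$$\theta\|g\|^2=\beta\sum_P(M-x_i)+m(1-a)+\beta\sum_Qx_i.$$

Using (a)–(c) and $\ell\beta M=(p+r)\beta^2$, we obtain

$$\theta\|g\|^2\le(1-\tau)(p+r)\beta^2+\tau\ell\beta^2+m+\tau(p-\ell+r)\beta^2=\|g\|^2.$$

In the other direction, since $a<c$ and $r\beta<m$,

$$\begin{aligned}\theta\|g\|^2&\ge(1-\tau)(p+r)\beta^2+\tau p\beta c+m-(m-r\beta)a\\&>p\beta c+m-(m-r\beta)c=\delta\|g\|^2.\end{aligned}$$

Thus $\delta<\theta\le1$. The components of $x^*-\theta g$ therefore lie in $[M-\beta,M-c)$ on $P$, in $[0,c)$ on $S$, and in $(c,\beta]$ on $Q$.

Since $\eta=(1+\delta)/L_j\in(0,1]$, formula (4) shows that $y$ is trapped with parameter $\tau'=(1-\eta)\tau+\eta>0$. Together with $M>2\beta$, it also gives

$$\min_Py>\max_Qy,\qquad\min_Qy>\max_Sy.$$

The level lies between $p$ and $s\le|P|+|Q|$. So the selected set contains $P$ and $p-\ell$ largest components of $y_Q$, and it misses $S$. The selected components are unchanged, and soft thresholding is nondecreasing. Hence the next iterate is trapped with parameter $\tau'$.

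By (b), every iterate satisfies $x_i^*-x_i^j>1-c=\delta$ at all $m$ indices of $S$. □

For $\ell=1$, condition (15) is $k\le\Phi_\delta(s-1,p-1)$. Thus Theorems 1 and 4 differ only by one unit in $s$ and in $p$.

### 4.2 The choice of $N$

For integers $t\ge2$ and $N\ge1$, let $\delta^*(t,N)$ be the root in $(0,1)$ of $\Phi_\delta(1,1/N)=t$. Explicitly,

$$\delta^*(t,N)=\frac{(t-1)N}{1+\sqrt{1+(t-1)N(tN-2)}}.$$

**Corollary 2.** *Fix integers $t\ge2$ and $N\ge1$, and $\delta\in(0,1)$. Let $e=0$ and $x^0=0$. The following hold for all sufficiently large $s$.*

*(i) Suppose $\delta<\delta^*(t,N)$. For every $A$ with $\delta_{ts}\le\delta$, every $s$-sparse $x^*$ and every $L\ge L_f$, the last stage of the $N$-stage method converges to $x^*$, provided the multiplier is a small enough constant and the first stage is long enough.*

*(ii) Suppose $\delta>\delta^*(t,N)$. There are a matrix with $\delta_{ts}\le\delta$ and an $s$-sparse $x^*$ on which the $N$-stage method fails for all multipliers, all stage lengths and all $L_j\ge L_f$. The relative error stays above a positive constant that depends only on $\delta$, $t$ and $N$.*

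*Part (i) also holds for every $s$ divisible by $N$.*

*Proof.* The first and smallest level is $p=\lceil s/N\rceil$. As $s\to\infty$, the ratio $\Phi_\delta(s,p)/s$ tends to $\Phi_\delta(1,1/N)$, and it equals this limit when $N$ divides $s$. The limit is strictly increasing in $\delta$. So (i) follows from Theorem 1.

For (ii), note that $\Phi_{1/2}(1,1/N)\le2\le t$, so $\delta>1/2$. Choose $0<\varepsilon<1/(3N)$ with $\Phi_\delta(1-\varepsilon,1/N)>t$. For large $s$, Theorem 4 applies with $k=ts$ and $\ell=\lceil\varepsilon s\rceil$. Its signal has $\|x^*\|\le2\sqrt s/\varepsilon$, while the error exceeds $\delta\sqrt{s/2}$. □

By Theorem 4(i), part (ii) also covers Algorithm 3 of [14]. Table 1 lists some values of the threshold. Its last column is the $l_1$ threshold of [4].

Table 1: The threshold $\delta^*(t,N)$.

| | $N=1$ | $N=2$ | $N=3$ | $N=10$ | $N\to\infty$ |
|---|---|---|---|---|---|
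| $\delta_{2s}$ | 0.500 | 0.618 | 0.651 | 0.692 | 0.707 |
| $\delta_{3s}$ | 0.732 | 0.781 | 0.794 | 0.810 | 0.816 |

Each additional stage strictly raises the threshold. For $\delta_{3s}$, the value $N=10$ used in [14] is within $0.007$ of the limit.

## 5 Conclusions

We studied weighted thresholding for noiseless sparse least squares, started at zero with step sizes at most $1/L_f$. The constant $1/2$ of [14] can be raised to $\sqrt3-1$ without homotopy, and to $\delta^*(3,N)$ with $N$ stages and large $s$. No choice of multipliers raises it further uniformly in $s$.

A nondecreasing multiplier has a separate cost. It can force a number of iterations linear in the dynamic range, even when $\delta_{3s}$ is arbitrarily small. Under $\delta_{3s}<\sqrt3-1$, a decreasing multiplier removes this cost.

These are worst-case results, and they do not limit the average-case gains reported in [14] for random matrices. The lower bounds also do not cover longer steps or the variant with debiasing.
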